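\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}

\begin{document}

\title[Exact tails of the $L_1$-norm of kernel density estimators]
{Exact tail asymptotics for the $L_1$-norm of kernel density estimators beyond the zone of normal convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tails of the centered and normalized $L_1$-norm of a kernel density estimator with bandwidth $h_n$ are studied far beyond the zone of normal convergence. For a bounded density, the asymptotics of the right tail is found with vanishing relative error up to any multiple of $h_n^{-1/2}$. For an arbitrary density, both tails are found at all but a negligible proportion of the levels $o(h_n^{-1/2})$, and at every level in an explicit zone. A strong power-type pole is shown to produce a Cram\'er correction of fractional degree, which is computed.
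\end{abstract}

\subjclass{Primary 60F10; secondary 60F05, 60G55, 62G07}
\maketitle

\noindent Consider independent real random variables $X,X_1,X_2,\ldots$ with a common density $f$, and the estimator
\[
f_n(z)\df\frac1{nh}\sum_{i=1}^nK\Big(\frac{z-X_i}{h}\Big),\qquad h=h_n\to0.
\]
The kernel $K$ is bounded and measurable, vanishes outside $[-1/2,1/2]$, and has integral one. With $\|\cdot\|$ standing for the norm of $L_1(\R)$, put
\[
T_n\df\sqrt n\,\|f_n-\E f_n\|,\qquad \xi_n\df T_n-\E T_n .
\]

The study of the limit law of the $L_1$-error goes back to Devroye and Gy\"orfi \cite{dg}. Central limit theorems for regular densities are due to Cs\"org\H{o} and Horv\'ath \cite{ch} and Horv\'ath \cite{h}. The Poissonization method of Beirlant and Mason \cite{bm} led to Theorem \ref{t1} below, in which $f$ is arbitrary; see also Gin\'e, Mason and Zaitsev \cite{gmz}. Louani \cite{L} and Gao \cite{G} found the logarithmic asymptotics of deviations much larger than the mean of the norm.

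\begin{theorem}[Mason, see {\cite[Theorem 8.9]{er}}]\label{t1}
If $nh^2\to\infty$, then $\xi_n$ converges in law to the centered normal distribution with variance
\[
\sigma^2\df\|K^2\|\int_{-1}^1\varphi(\rho(t))\,dt>0,
\]
where $\rho(t)=\|K^2\|^{-1}\int K(u)K(u+t)\,du$, and
$\varphi(\rho)=\frac2\pi(\rho\arcsin\rho+\sqrt{1-\rho^2}-1)$ is the covariance of the moduli of two standard normal variables with correlation $\rho$.
\end{theorem}

Let $\Phi$ be the standard normal distribution function. Write $\Pi_n(x)=\PP\{\xi_n>x\}$ for $x\ge0$ and $\Pi_n(x)=\PP\{\xi_n\le x\}$ for $x<0$. Zaitsev \cite{z03} gave conditions on $x=x_n$ under which
\begin{equation}\label{normal}
\Pi_n(x)/\Phi(-|x|/\sigma)\to1 .
\end{equation}
In \cite{z18} he derived from them explicit zones for densities with power-type zeroes, tails and poles. All these zones are $o(h^{-1/6})$, and they shrink as the singularities become stronger. For the density $\frac14z^{-3/4}$ on $(0,1]$, for instance, the zone is about $h^{-1/240}$.

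Our purpose is to determine the asymptotics of $\Pi_n(x)$ up to the scale $h^{-1/2}$, where \eqref{normal} no longer holds in general. Apart from the examples, we assume only that
\[
h\to0,\qquad nh\to\infty .
\]
Put
\[
L_n(t)\df\log\E e^{t\xi_n},\qquad I_n(x)\df\sup_{t\in\R}\,(tx-L_n(t)),
\]
and define $\RR_n(x)$ by
\[
\Pi_n(x)=\RR_n(x)\,\Phi(-|x|/\sigma)\exp\Big\{\frac{x^2}{2\sigma^2}-I_n(x)\Big\}.
\]
For $|x|\to\infty$, the relation $\RR_n(x)\to1$ means that $\Pi_n(x)\sim\sigma(2\pi x^2)^{-1/2}e^{-I_n(x)}$. The density enters the estimates through $p_j=\PP\{jh\le X<(j+1)h\}$ and
\begin{gather*}
\mu_n(x)\df\sum_jp_j\mathbf 1\{x^2p_j>1\},\qquad
\Theta_n(x)\df\sum_j\min\{x^2p_j,\,|x|^3p_j^{3/2}\},\\
\omega_n\df\sup_{|u|\le h}\|f(\cdot+u)-f\|+\sum_jp_j\,\chi(np_j),\qquad \chi(u)\df\frac{\log(e+u)}{\sqrt{1+u}} .
\end{gather*}
The function $\chi$ decreases and $u\chi(u)$ increases. The Lebesgue differentiation theorem and dominated convergence show that, for every density,
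\begin{equation}\label{small}
\omega_n\to0,\qquad \sum_jp_j\min\{1,|x|\sqrt{p_j}\}\to0\quad\text{if }x=o(h^{-1/2}).
\end{equation}
In particular, $\mu_n(x)\to0$ and $\Theta_n(x)=o(x^2)$ for such $x$. The letters $c,C$ denote positive constants which may depend on $f$, $K$ and fixed parameters, and $n$ is always large enough.

\begin{theorem}\label{t2}
Let $f$ be any density and fix $\varepsilon>0$.

{\rm(a)} If $x=o(h^{-1/2})$, then $c\exp\{-Cx^2\mu_n^2(\varepsilon x)\}\le\RR_n(x)\le1+o(1)$.

{\rm(b)} If, in addition, $x\,\mu_n(\varepsilon x)\to0$, then $\RR_n(x)\to1$.

{\rm(c)} If $0<b_n=o(h^{-1/2})$, then the set $\{x:|x|\le b_n,\ |\RR_n(x)-1|>\varepsilon\}$ has Lebesgue measure $o(b_n)$.
\end{theorem}

\begin{theorem}\label{t3}
For any density and any $x=o(h^{-1/2})$,
\[
\Big|\frac{x^2}{2\sigma^2}-I_n(x)\Big|+\Big|\log\frac{\Pi_n(x)}{\Phi(-|x|/\sigma)}\Big|\le C\big(\Theta_n(x)+x^2\omega_n\big)+o(1).
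\]
\end{theorem}

Thus $\log\Pi_n(x)\sim-x^2/2\sigma^2$ for every density, as soon as $|x|\to\infty$ and $x=o(h^{-1/2})$. Moreover, \eqref{normal} holds for
\begin{equation}\label{zone}
x=o\Big(\min\Big\{\Big(\sum_jp_j^{3/2}\Big)^{-1/3},\ \omega_n^{-1/2}\Big\}\Big).
\end{equation}
This last consequence is of the classical Cram\'er type, and we record it for comparison with \cite{z18}.

The next two theorems involve a function which depends on $K$ alone. Let $W$ be a Wiener process. For positive integers $\ell$ put $\zeta_\ell=\int_0^\ell K(\cdot-u)\,dW(u)$ and $G_\ell=\|\zeta_\ell\|$, and let
\[
\psi(u)\df\lim_{\ell\to\infty}\frac1\ell\log\E e^{u(G_\ell-\E G_\ell)},\qquad
\psi_*(u)\df\psi(u)-\frac{\sigma^2u^2}2 .
\]
The existence of the limit is proved below. Write $m_K=(2\|K^2\|/\pi)^{1/2}$.

\begin{theorem}\label{t4}
Let $f$ be bounded, and put
\[
\Psi(\theta)\df\int\psi\big(\theta\sqrt{f(z)}\big)\,dz,\qquad a_*\df m_K\int\sqrt{f(z)}\,dz\le\infty .
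\]
Then $\Psi\in C^2(\R)$, $\Psi''>0$, and $\Psi'$ maps $\R$ onto $(-a_*,\infty)$. If $x\sqrt h\to a=\Psi'(\theta)$ with $\theta\ne0$, then
\[
\Pi_n(x)=\frac{(1+o(1))\sqrt h}{|\theta|\sqrt{2\pi\Psi''(\theta)}}\;e^{-I_n(x)},\qquad hI_n(x)\to J(a)\df\theta a-\Psi(\theta).
\]
For all large $a$ we have $J(a)<a^2/2\sigma^2$.
\end{theorem}

Some restriction on the left tail is unavoidable, since $\xi_n\ge-\E T_n$. The last assertion shows that $o(h^{-1/2})$ cannot be replaced by $O(h^{-1/2})$ in the logarithmic consequence of Theorem \ref{t3}.

\begin{theorem}\label{t5}
Let $f$ vanish on $(-\infty,0)$ and be bounded outside each neighborhood of zero. Suppose that $z^vf(z)\to c_0\in(0,\infty)$ as $z\downarrow0$, where $2/3<v<1$, and that $\omega_n=O(h^{1-v})$. If $x>0$, $xh^{(1-v)/2}\to\infty$ and $x=o(h^{-1/2})$, then
\[
\log\frac{\Pi_n(\pm x)}{\Phi(-x/\sigma)}\sim C_\pm\Big(\frac{c_0\,x^2h^{1-v}}{\sigma^4}\Big)^{1/v},\qquad
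C_\pm\df\int_0^\infty\psi_*(\pm z^{-v/2})\,dz,
\]
and $-\infty<C_-<0<C_+<\infty$.
\end{theorem}

The degree $2/v$ of this correction lies strictly between $2$ and $3$, so it is not a term of a Cram\'er series. We do not know whether the exceptional levels in Theorem \ref{t2}(c) occur for power-type poles. Nothing is claimed for $|x|\sqrt h\to\infty$, or for unbounded $f$ at the scale $h^{-1/2}$ itself.

Formulas of the type of Theorems \ref{t2} and \ref{t4} originate with Cram\'er and with Bahadur and Ranga Rao \cite{br}; see also \cite{cs}. Related results are known for sums of functions of multinomial frequencies \cite{mi}, for bounded functionals of elliptic Markov chains \cite{ds}, and, in the normal zone, for locally dependent sums \cite{czz}. From \cite{bm,z03} we take Poissonization and the representation by $1$-dependent summands. We condition on the number of points by Fourier inversion, as in \cite{hol}, and use the smoothing argument of Stone \cite{st}. Instead of expanding in cumulants, we condition on the cells where $x^2p_j$ is large, and show that the other cells form a uniformly mixing chain under the conjugate measure. The condition in Theorem \ref{t2}(b) is then dispensed with, at most levels, by averaging $L_n''$.

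\medskip

We turn to the proofs. All sequences of parameters below are arbitrary. Hence the limit relations are uniform in these parameters, and we may pass to subsequences when proving them.

Let $\eta$ be a Poisson point process with intensity $nf$, and $N=\eta(\R)$. For a Borel set $\Delta$ define
\begin{gather*}
Y(\Delta)=\frac1{h\sqrt n}\int_\Delta K\Big(\frac{\cdot-u}h\Big)\big(\eta(du)-nf(u)\,du\big)\in L_1(\R),\\
Z(\Delta)=\big(\eta(\Delta)-n\PP\{X\in\Delta\}\big)/\sqrt n .
\end{gather*}
Put $S=\|Y(\R)\|$ and $Z=Z(\R)$. Given $N=n$, the points of $\eta$ form the sample, and $S=T_n$. Adding a point changes $S$ by at most $\|K\|/\sqrt n$. The bounded differences inequality gives $0\le L_n(t)\le\|K\|^2t^2/2$.

We use two standard facts. The first is Mecke's formula
\[
\E\sum_{z\in\eta}g(z,\eta)=n\int\E g(z,\eta+\delta_z)f(z)\,dz .
\]
For the second, let $U$ depend only on the points in a set of probability $p$, and change by at most $C/\sqrt n$ when a point is added. Then, for fixed $B$ (see Wu \cite{wu}),
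\begin{equation}\label{conc}
\Var U\le Cp,\qquad 0\le\log\E e^{u(U-\E U)}\le Cu^2p\quad\text{for }|u|\le B\sqrt n .
\end{equation}

We call the intervals $[jh,(j+1)h)$ \emph{cells}. To have finitely many of them, we unite the remote cells on each side into one half-line, of probability at most $1/n$ and disjoint from $[-n,n]$. This changes $\sum p_j^{3/2}$ by $O(n^{-3/2})$, which will be immaterial. Let $p_j,N_j,Y_j,Z_j$ correspond to the $j$th cell, and put $V_j=\|Y_j\|+|Z_j|$. Since the kernel is supported by $[-1/2,1/2]$,
\begin{equation}\label{dec}
S=\sum_jU_j,\qquad U_j=\int_{J_j}|Y_j+Y_{j+1}|\le V_j+V_{j+1}.
\end{equation}
Here $J_j$ is the interval of length $h$ centered between the cells $j$ and $j+1$, and the two extreme intervals are extended to infinity.

For $0\le u\le B\sqrt n$ we have
\begin{gather}
\E V_j\le C\sqrt{p_j},\qquad \log\E e^{uV_j}\le C(u\sqrt{p_j}+u^2p_j),\label{m1}\\
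\E V_j^ke^{uV_j}\le C\big(p_j^{k/2}+p_jn^{1-k/2}\big)\quad\text{if }u^2p_j\le B^2,\ k=2,3.\label{m2}
\end{gather}
Indeed, for an ordinary cell $\E\|Y_j\|\le\int(\Var Y_j(z))^{1/2}dz\le C\sqrt{p_j}$. If $np_j\ge1$, the rest follows from \eqref{conc}. If $np_j\le1$, use instead $V_j\le C(N_j+np_j)/\sqrt n$.

Next, let $\Delta$ consist of a fixed number $\ell$ of consecutive cells, and suppose that $nhb\to\infty$ and $\int_\Delta|f-b|=o(hb)$ for some $b=b_n$. After the isometry of $L_1(\R)$ induced by the affine map of $\Delta$ onto $[0,\ell)$,
\begin{equation}\label{clt}
(Y(\Delta),Z(\Delta))/\sqrt{hb}\to_d(\zeta_\ell,W(\ell))\quad\text{in }L_1(\R)\times\R .
\end{equation}
This holds even in $L_2[-1,\ell+1]\times\R$. The projections converge by the central limit theorem, and tightness follows because the translates $K(\cdot-u)$, $0\le u\le\ell$, form a compact set in $L_2$.

\begin{lemma}\label{l1}
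We have
\begin{gather*}
|\Var S-\sigma^2|+|\cov(S,Z)|\le C\omega_n,\\
|\E S-\E T_n|\le C\Big(\sum_jp_j^{3/2}+n^{-1/2}\Big).
\end{gather*}
The first bound holds for any nonnegative $f\in L_1$, with $\sigma^2\int f$ in place of $\sigma^2$ and with $C$ depending only on $K$.
\end{lemma}

\begin{proof}
Let $P_\tau$ be a centered compound Poisson process in $\R^2$ with L\'evy measure $\nu$ and jumps at most $C/\sqrt n$. Suppose that the covariance $\Sigma$ of $P_1$ satisfies $|\Sigma|\le Cq$, and let $B_\tau$ be an independent Brownian motion with the same covariance. We claim that, for $\phi(a,b)=|ab|$ and $\phi(a,b)=|a|b$,
\begin{equation}\label{lind}
|\E\phi(P_1)-\E\phi(B_1)|\le Cq\,\chi(nq).
\end{equation}
This is trivial if $nq\le2$. Otherwise put $F(\tau)=\E\phi(B_\tau+P_{1-\tau})$. Since $|\nabla\phi(x)|\le|x|$, we have $|F(\tau)-F(0)|\le Cq\sqrt\tau$. We work in the range of $\Sigma$, which contains the jumps. Let $\phi_\tau(x)=\E\phi(x+B_\tau)$. Placing one derivative on $\phi$ and two on the Gaussian density gives
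\[
|\partial_v^3\phi_\tau(x)|\le C\tau^{-1}\langle\Sigma^{-1}v,v\rangle\,|v|\,(|x|+\sqrt q).
\]
Now $-F'(\tau)$ is the $\nu$-integral of the expected third-order Taylor remainder of $\phi_\tau(P_{1-\tau}+v)$, and $\int\langle\Sigma^{-1}v,v\rangle\nu(dv)\le2$. Hence $|F'(\tau)|\le C\tau^{-1}\sqrt{q/n}$. Integration from $1/(nq)$ to $1$ proves \eqref{lind}.

Put $D(z)=hY(\R)(z)$. Then
\begin{gather*}
\Var S=h^{-2}\iint_{|z-z'|\le h}\cov(|D(z)|,|D(z')|)\,dz\,dz',\\
\cov(S,Z)=h^{-1}\int\E\,|D(z)|\,Z([z-h/2,z+h/2])\,dz .
\end{gather*}
Apply \eqref{lind} with $q=\PP\{|X-z|\le3h/2\}$ to the pairs appearing here, and to $D(z)$ paired with an independent copy of $D(z')$. As $q$ is at most the sum of four neighboring $p_j$, the total error of the Gaussian replacement is at most $C\sum p_j\chi(np_j)$.

The Gaussian version of $\cov(S,Z)$ vanishes by symmetry. In $\Var S$ the Gaussian integrand is $\sqrt{\Sigma_{11}\Sigma_{22}}\,\varphi(\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}})$. Let $\Sigma^0$ be the matrix with diagonal entries $hf(z)\|K^2\|$ and correlation $\rho((z'-z)/h)$. Replacing $\Sigma$ by $\Sigma^0$ changes the integrand by at most $C|\Sigma-\Sigma^0|$. This follows from the Lipschitz property of $\varphi$ if $|\Sigma-\Sigma^0|<\Sigma^0_{11}/2$, and is trivial otherwise. Moreover,
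\[
|\Sigma-\Sigma^0|\le C\int_{|u|\le3h/2}|f(z+u)-f(z)|\,du,
\]
and the integral formed with $\Sigma^0$ equals $\sigma^2\int f$. This gives the first bound.

By \eqref{dec}, $\E T_n-\E S=\sum_j\E\,U_j(\varpi_j-1)$, where $\varpi_j=\PP\{N=n\mid N_j,N_{j+1}\}/\PP\{N=n\}$. Put $q=p_j+p_{j+1}$, $z=Z_j+Z_{j+1}$ and $\lambda(v)=n(e^{iv/\sqrt n}-1-iv/\sqrt n)$. Then
\[
\varpi_j=\int e^{(1-q)\lambda(v)+ivz}\,dv\Big/\int e^{\lambda(v)}\,dv,
\]
with both integrals over $|v|\le\pi\sqrt n$. There $\operatorname{Re}\lambda\le-cv^2$, $|\lambda|\le v^2$ and $|\operatorname{Im}\lambda|\le|v|^3/\sqrt n$, and the denominator tends to $\sqrt{2\pi}$. Expanding $e^{ivz}$ to the first order, we obtain $|\varpi_j-1|\le C(q+z^2+|z|/\sqrt n)$. It remains to use \eqref{m1} and \eqref{m2}.
\end{proof}

Let $1\le r\le\sqrt n$. Call the cells of $H=\{j:r^2p_j>1\}$ \emph{heavy} and the others \emph{free}. Put
\[
\mu=\mu_n(r),\qquad\Lambda=\sum_{j\notin H}p_j^{3/2}+n^{-1/2},\qquad N_*=\sum_{j\notin H}N_j,\qquad Z_*=\sum_{j\notin H}Z_j .
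\]
Let $\HH$ be the $\sigma$-field generated by the points in the heavy cells. Let $y=(y_j)_{j\in H}$ consist of arbitrary elements of $L_1$ supported by the $h/2$-neighborhoods of the respective cells, and $\|y\|=\sum\|y_j\|$. For $w=(t,s)$ define
\[
S_y=\Big\|\sum_{j\notin H}Y_j+\sum_{j\in H}y_j\Big\|,\qquad \LL_y(w)=\log\E e^{tS_y+sZ_*}.
\]
Let $\PP_{y,w}$ be the law of the free cells with density $\exp\{tS_y+sZ_*-\LL_y(w)\}$ with respect to the Poisson law. The constant $B$ below is fixed but arbitrary.

\begin{lemma}\label{l2}
For $|w|\le Br$ and all $y$,
\begin{gather*}
|\nabla^2\LL_y(w)|\le C,\qquad|\nabla^3\LL_y(w)|\le C\Lambda,\\
|\nabla(\LL_y-\LL_0)(w)|\le C(\|y\|+r\mu),\qquad|\nabla^2(\LL_y-\LL_0)(w)|\le C\mu .
\end{gather*}
The constants depend only on $K$ and $B$, and it suffices that $\int f\le1$.
\end{lemma}

\begin{proof}
Replacing a free $Y_j$ by zero changes $S_y$ by at most $\|Y_j\|$, whatever the other cells are. By \eqref{m1}, the conditional law of the $j$th cell given all the others therefore has a density between
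\begin{equation}\label{dens}
c\,e^{-BrV_j}\quad\text{and}\quad C\,e^{BrV_j}
\end{equation}
with respect to its Poisson law. By \eqref{dec}, the cells form a Markov chain under $\PP_{y,w}$, the heavy cells being deterministic states. By \eqref{dens}, each transition law dominates a measure of mass at least $\alpha>0$ which does not depend on the preceding state. So the uniform mixing coefficient at distance $k$ is at most $(1-\alpha)^k$.

Ibragimov's inequality \cite{ib} bounds the covariance of a variable $A$ from the past and a variable $A'$ from the future by $2(1-\alpha)^{k/p}\|A\|_p\|A'\|_{p'}$, where $1/p+1/p'=1$. Consider $m=2$ or $3$ variables $A_i$, each depending on two adjacent cells, and let $d$ be the diameter of the set of cells involved. Splitting the product of the centered variables at the largest gap, we bound their joint cumulant by
\begin{equation}\label{cum}
Ce^{-cd}\prod_i\|A_i\|_m .
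\end{equation}
Here the norms are taken under $\PP_{y,w}$. By \eqref{m2} and \eqref{dens}, for free $j$,
\[
\|V_j\|_2^2\le Cp_j,\qquad\|V_j\|_3^3\le C(p_j^{3/2}+p_jn^{-1/2})\le Cr^{-3}.
\]
Subtract from each $U_j$ its value when the free $Y_i$ are zero. The difference is bounded by the sum of the free $V_i$ with $i\in\{j,j+1\}$. Summation of \eqref{cum} now gives the first two inequalities.

In the same way, $S_y-S_0=c_y+D$, where $c_y\in[0,\|y\|]$ is nonrandom and $D$ is a sum of at most $2|H|\le2r^2\mu$ local terms, each of $L_3$-norm at most $C/r$. The preceding argument applies to $S_0+\lambda D$ for $0\le\lambda\le1$. The $\lambda$-derivative of the corresponding function $\LL$ is $t$ times the expectation of $D$ under the corresponding conjugate law. By \eqref{cum}, its $w$-gradient is at most $C|H|(r^{-1}+|t|r^{-2})$, and its Hessian is at most $C|H|(r^{-2}+|t|r^{-3})$. Integrate in $\lambda$.
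\end{proof}

From now on we consider two cases:

(A) $f$ is arbitrary and $r=o(h^{-1/2})$;

(B) $f\le D_0$ and $r=(D_0h)^{-1/2}$.

\noindent In case (B), $H$ is empty and $\Lambda\le C\sqrt h$. In case (A), $\mu+r\Lambda\to0$ by \eqref{small}. The covariance matrix of $\E((S,Z)\mid\HH)$ is $O(\mu)$ by \eqref{conc}. So the formula of total covariance and Lemmas \ref{l1} and \ref{l2} give, in case (A),
\begin{equation}\label{hess}
\nabla^2\LL_y(w)=\operatorname{diag}(\sigma^2,1)+O(\omega_n+\mu+|w|\Lambda),\qquad|w|\le Br .
\end{equation}

\begin{lemma}\label{l3}
Fix $R$. In both cases, for $|w|\le Br$ and all $y$,
\[
\big|\E_{y,w}e^{iuS_y+ivZ_*}\big|\le\frac{Ce^{-cu^2}}{1+v^2},\qquad|u|\le Rh^{-1/2},\quad|v|\le\pi\sqrt n .
\]
The eigenvalues of $\nabla^2\LL_y(w)$ are at least $c$, and $\Lambda\le C\sum_{j\notin H}p_j^{3/2}$.
\end{lemma}

\begin{proof}
By the theorems of Lebesgue and Egorov, there is a bounded set of positive measure on which $c\le f\le C$ and
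$h^{-1}\int_{|u|\le2h}|f(z+u)-f(z)|\,du\to0$ uniformly. Among the cells meeting this set, choose a family $\mathcal J$ of at least $c/h$ cells whose indices differ by at least $4$. For $j\in\mathcal J$, the cells $j-1,j,j+1$ are free and have probabilities of order $h$, and \eqref{clt} applies to the cell $j$ with $hb=p_j$. In particular, $\sum_{j\notin H}p_j^{3/2}\ge c\sqrt h$, which proves the last assertion.

First let $|u|,|v|\le R'h^{-1/2}$, with $R'$ fixed. Given all the other cells, the triples $\{j-1,j,j+1\}$, $j\in\mathcal J$, are independent, and the conditional characteristic function is a product of factors $\phi_j$. For a suitable real $a_0$,
\[
1-|\phi_j|=\E\big(1-\cos(uS_y+vZ_*-a_0)\big),
\]
where only the triple is random. As in \eqref{dens}, its density is at least $c\exp\{-Br(V_{j-1}+V_j+V_{j+1})\}$. Restrict the expectation to the event $V_{j\pm1}\le C\sqrt{p_j}$, whose Poisson probability is at least $1/4$, and fix the cells $j\pm1$.

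Write $\sqrt{p_j}\,(u,v)=\varkappa(\alpha,\beta)$, where $\alpha^2+\beta^2=1$ and $0<\varkappa\le R_1$. After the isometry used in \eqref{clt}, the phase is, up to a constant, $\varkappa\,g\big((Y_j,Z_j)/\sqrt{p_j}\big)$, where
\[
g(x_1,x_2)=\alpha\|x_1+b\|+\beta x_2,\qquad\|b\|\le C_1 .
\]
The function $g$ is $1$-Lipschitz for the norm $\|x_1\|+|x_2|$. Let $\mathbf e=(K*\mathbf 1_{[0,1]},1)$. All its multiples belong to the Cameron--Martin space, and hence to the support, of $(\zeta_1,W(1))$. Since $\|K*\mathbf 1_{[0,1]}\|\ge1$, we have $|g(\lambda\mathbf e)-g(0)|\ge1$ for one of the values $\lambda=\pm(2C_1+1)$. So $|g(\lambda\mathbf e)-g(0)|=d\df1/(1+R_1)$ for some $|\lambda|\le2C_1+1$.

Consider the open balls of radius $d/8$ about $0$ and $\lambda\mathbf e$. By \eqref{clt} and compactness of the range of $\lambda$, each has probability at least $c$, and the density of the triple is at least $c$ on them. Phases taken from different balls differ by a number between $3\varkappa d/4$ and $5/4$. Thus on one of the balls the phase stays at distance at least $3\varkappa d/8$ from $a_0+2\pi\mathbf Z$. It follows that $1-|\phi_j|\ge c\varkappa^2\ge ch(u^2+v^2)$, and the product is at most $e^{-c(u^2+v^2)}$. Letting $(u,v)\to0$ gives the bound for the eigenvalues.

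For large $v$, condition on all cells outside $\mathcal J$, and let $\phi_j$ now denote the factor corresponding to the cell $j\in\mathcal J$. Adding a point multiplies $\Xi=\exp\{(t+iu)S_y+(s+iv)Z_*\}$ by $e^{iv/\sqrt n}(1+O((nh)^{-1/2}))$. Mecke's formula in the $j$th cell gives
\[
e^{iv/\sqrt n}\,\E\Xi=\E\Big(1+\frac{Z_j}{\sqrt n\,p_j}\Big)\Xi+O((nh)^{-1/2})\,\E|\Xi| .
\]
By \eqref{m2} and \eqref{dens}, $\E|Z_j\Xi|\le C\sqrt h\,\E|\Xi|$. Therefore $|\phi_j|\le C_2/(|v|\sqrt h)$, with $C_2$ independent of $R'$. Take $R'=\max\{R,2C_2\}$. For $|v|>R'h^{-1/2}$, the product is at most $C2^{-c/h}/(v^2h)$, which suffices because $u^2\le R^2/h$.
\end{proof}

\begin{lemma}\label{l4}
In both cases, for $|t|\le Br$ and $|z|\le r$, the equation $\partial_s\LL_y(t,s)=z$ has a unique root, and $|s|\le Cr$. Suppose that $m=n(1-\mu)+z\sqrt n$ is an integer, and put
\begin{gather*}
a=\partial_t\LL_y(t,s),\qquad\Sigma=\nabla^2\LL_y(t,s),\qquad\tau^2=\Sigma_{11}-\Sigma_{12}^2/\Sigma_{22},\\
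\QQ=\PP_{y,(t,s)}\{\,\cdot\mid N_*=m\}.
\end{gather*}
Then the following statements hold uniformly.

{\rm(i)} $\PP_{y,(t,s)}\{N_*=m\}\sim(2\pi n\Sigma_{22})^{-1/2}$. Also, for all $|w|\le Br$ and all integers $k$, $\PP_{y,w}\{N_*=k\}\le(1+o(1))(2\pi n\,\partial_s^2\LL_y(w))^{-1/2}$.

{\rm(ii)} Under $\QQ$, the variable $S_y$ has mean $a+o(1)$ and variance $\tau^2+o(1)$.

{\rm(iii)} Let $g(u)=e^{-u}\mathbf 1\{u>0\}$ or $g(u)=e^{-u}\mathbf 1\{u\ge0\}$. If $|t|\to\infty$, then, uniformly in $x\in\R$,
\[
|t|\,\E_\QQ\,g(t(S_y-x))=\frac{e^{-(x-a)^2/2\tau^2}}{\tau\sqrt{2\pi}}+o(1).
\]
\end{lemma}

\begin{proof}
By Mecke's formula, $\E_{y,w}N_*$ lies between the numbers
\[
n(1-\mu)\exp\{(s\pm\|K\|\,|t|)/\sqrt n\}.
\]
Together with strict convexity in $s$, this proves the first assertion.

By Lemma \ref{l2}, under $\PP_{y,w}$ the logarithm of the Laplace transform of $(S_y,Z_*)-\nabla\LL_y(w)$ differs from the quadratic form with matrix $\frac12\nabla^2\LL_y(w)$ by $O(\Lambda)=o(1)$ on bounded sets. So this vector is asymptotically normal. For $w=(t,s)$,
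\[
\E_{y,w}e^{iu(S_y-a)}\mathbf 1\{N_*=m\}=\frac1{2\pi\sqrt n}\int_{-\pi\sqrt n}^{\pi\sqrt n}\E_{y,w}e^{iu(S_y-a)+iv(Z_*-z)}\,dv .
\]
Lemma \ref{l3} and dominated convergence give the first part of (i), and the second follows by taking absolute values in the same inversion formula. We also obtain $\E_\QQ e^{iu(S_y-a)}=e^{-\tau^2u^2/2}+o(1)$ for fixed $u$, with the majorant $Ce^{-cu^2}$ for $|u|\le Rh^{-1/2}$.

By (i) and Lemma \ref{l2},
\[
\E_\QQ e^{\pm(S_y-a)}=e^{\LL_y(t\pm1,s)-\LL_y(t,s)\mp a}\,\frac{\PP_{y,(t\pm1,s)}\{N_*=m\}}{\PP_{y,(t,s)}\{N_*=m\}}\le C .
\]
Hence the moments converge, which is (ii).

For each $\delta>0$ there are continuous integrable functions $g_-\le g\le g_+$ with compactly supported Fourier transforms and $\int(g_+-g_-)<\delta$; see \cite{gv}. We have
\[
|t|\,\E_\QQ\,g_\pm(t(S_y-x))=\frac1{2\pi}\int\widehat g_\pm(u/t)\,e^{iu(a-x)}\,\E_\QQ e^{iu(S_y-a)}\,du .
\]
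The integration extends over $|u|\le C|t|\le Rh^{-1/2}$. Dominated convergence, followed by $\delta\to0$, proves (iii).
\end{proof}

Let $\QQ_t$ be the law of the sample with density $e^{t\xi_n-L_n(t)}$, and $\PP_t$ the law of $\eta$ with density proportional to $e^{tS}$. Put
\[
\Gamma=r\mu+\sum_{j\in H}V_j,\qquad A=\E_{\QQ_t}(\xi_n\mid\HH).
\]
Under $\QQ_t$, the conditional law of $T_n$ given $\HH$ is the $\QQ$-law of $S_y$, with $y_j=Y_j$ and $z=-\sum_{j\in H}Z_j$. Since $\|y\|+|z|\le\Gamma$, Lemma \ref{l4} applies on the event $\{\Gamma\le r\}$.

\begin{lemma}\label{l5}
In case {\rm(A)}, let $|t|\le Br$. Under both $\QQ_t$ and $\PP_t$, the second moment of $\Gamma$ is at most $Cr^2\mu^2$, and the probability of $\{\Gamma>r\}$ is $o(r^{-4})$. Moreover,
\[
\Var_{\QQ_t}A\le Cr^2\mu^2+o(1),\qquad L_n''(t)=\sigma^2+\Var_{\QQ_t}A+o(1).
\]
\end{lemma}

\begin{proof}
If $H$ is empty, then $\Gamma=0$. Otherwise $r^2\mu\ge1$, and $r\to\infty$ because $\max p_j\to0$. For heavy cells $r\sqrt{p_j}\le r^2p_j$. So \eqref{m1} gives $\log\E e^{Cr\Gamma}=O(r^2\mu)$ for the Poisson process. The same holds for the sample, since the law of its heavy points has density $\PP\{N=n\mid\HH\}/\PP\{N=n\}\le C$ with respect to the Poisson law.

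Further, $|S-S_0|\le\Gamma$. In the Poisson model, $S_0$ is independent of $\HH$. For the sample, its conditional law depends only on the number $m$ of free points, and $\log\E(e^{tS_0}\mid N_*=m)$ changes by at most $\|K\|\,|t|/\sqrt n$ when $m$ increases by one. In both models, then, $\log\E(e^{tS}\mid\HH)$ differs from a nonrandom number by at most $Cr\Gamma$. The expectation of $e^{r\Gamma}$ under $\QQ_t$ or $\PP_t$ is thus at most
\[
\E e^{Cr\Gamma}/\E e^{-Cr\Gamma}\le(\E e^{Cr\Gamma})^2\le e^{C'r^2\mu}.
\]
As $\mu\to0$, the assertions about $\Gamma$ follow.

Since $\E_{\QQ_t}e^{\pm r\xi_n}\le e^{L_n(t\pm r)}\le e^{Cr^2}$, we have $\E_{\QQ_t}\xi_n^4\le Cr^4$. Hence the event $\{\Gamma>r\}$ contributes $o(1)$ to second moments. On its complement, the conditional variance of $\xi_n$ is $\sigma^2+o(1)$ by Lemma \ref{l4}(ii) and \eqref{hess}. This gives the formula for $L_n''(t)=\Var_{\QQ_t}\xi_n$.

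Let $s_0$ solve $\partial_s\LL_0(t,s_0)=0$, and put $a_0=\partial_t\LL_0(t,s_0)-\E T_n$. On $\{\Gamma\le r\}$, the root $s$ of Lemma \ref{l4} satisfies $|\partial_s\LL_0(t,s)|\le C\Gamma$ by Lemma \ref{l2}. Hence $|s-s_0|\le C\Gamma$ by \eqref{hess}, and $|A-a_0|\le C\Gamma+o(1)$ by Lemmas \ref{l2} and \ref{l4}(ii). In particular $a_0=O(r)$, because $\E_{\QQ_t}|A|\le Cr$. Thus $\E_{\QQ_t}(A-a_0)^2\le Cr^2\mu^2+o(1)$.
\end{proof}

\begin{lemma}\label{l6}
Let $M_n(t)=\log\E e^{t(S-\E S)}$. For $t=o(h^{-1/2})$,
\begin{gather*}
|M_n(t)-\sigma^2t^2/2|\le C(\Theta_n(t)+t^2\omega_n),\\
L_n(t)=M_n(t)+o(\Theta_n(t)+t^2\omega_n+1).
\end{gather*}
\end{lemma}

\begin{proof}
Take $r=\max\{1,|t|\}$. Then $r\mu=|t|\mu$, and $t^2\mu+|t|^3\Lambda\le C\Theta_n(t)$ by Lemma \ref{l3}. Put $\beta=|t|(\omega_n+\mu+|t|\Lambda)$. By \eqref{hess},
\[
\log\E(e^{tS}\mid\HH)=t\,\E(S\mid\HH)+\sigma^2t^2/2+O(|t|\beta).
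\]
Applying \eqref{conc} to $\E(S\mid\HH)$ gives the first bound.

For the second, use the identity
\[
L_n(t)=M_n(t)+t(\E S-\E T_n)+\log\frac{\PP_t\{N=n\}}{\PP\{N=n\}}.
\]
By Lemma \ref{l1}, the middle term is $o(1)$ for bounded $t$, and is at most $C\Theta_n(t)/|t|+o(1)$ in modulus for $|t|\ge1$. By Lemma \ref{l4}(i) and \eqref{hess}, the ratio is at most $1+o(1)$. On $\{\Gamma\le r\}$, with $m$ and $s$ as in Lemma \ref{l4},
\[
\PP_t\{N=n\mid\HH\}=\PP_{y,(t,s)}\{N_*=m\}\exp\{\LL_y(t,s)-sz-\LL_y(t,0)\}.
\]
By \eqref{hess} and $\partial_s\LL_y(0)=0$, the exponent is at least
\[
-C(z-\partial_s\LL_y(t,0))^2\ge-C(\Gamma+\beta)^2 .
\]
Jensen's inequality and Lemma \ref{l5} show that the logarithm of the ratio is at least $-C\beta^2-o(1)$. Finally, $\beta^2=o(|t|\beta)=o(\Theta_n(t)+t^2\omega_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Lemma \ref{l6}, $L_n(t)=\sigma^2t^2/2+o(t^2+1)$ for all $t=o(h^{-1/2})$. For bounded $x$, this gives the central limit theorem and $I_n(x)=x^2/2\sigma^2+o(1)$, so that $\RR_n(x)\to1$.

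Let $|x|\to\infty$. By convexity, the equation $L_n'(t)=x$ has a root $t\sim x/\sigma^2$, and
\begin{equation}\label{tilt}
\Pi_n(x)=e^{-I_n(x)}\,\E_{\QQ_t}g(t(\xi_n-x)),\qquad\E_{\QQ_t}A=x,
\end{equation}
with $g$ as in Lemma \ref{l4}(iii). Take $r=\varepsilon|x|$. The event $\{\Gamma>r\}$ contributes $o(1/|t|)$ to the first expectation. On its complement apply Lemma \ref{l4}(iii), in which $\tau\to\sigma$. Since $\Phi(-|x|/\sigma)e^{x^2/2\sigma^2}\sim1/(|t|\sigma\sqrt{2\pi})$, we obtain
\begin{equation}\label{key}
\RR_n(x)=\E_{\QQ_t}\exp\{-(A-x)^2/2\sigma^2\}+o(1).
\end{equation}
This gives the upper bound in (a) and, with Lemma \ref{l5}, assertion (b).

For the lower bound, put $\ell(u)=\log\E(e^{u\xi_n}\mid\HH)$. By Lemma \ref{l5}, the event
\[
\{\Gamma\le r,\ |A-x|\le C(1+r\mu)\}
\]
has $\QQ_t$-probability at least $1/2$. On this event, $\ell'(t)=A=x+o(|t|)$ and $\ell''(u)=\sigma^2+o(1)$ for $|u|\le2|t|$. So $\ell'(t')=x$ for some $t'$ with $|t'-t|\le C|A-x|$. By Lemma \ref{l4} applied at $t'$ and by convexity of $\ell$, the conditional probability given $\HH$ of the tail event is at least
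\[
c|t|^{-1}e^{\ell(t')-t'x}\ge c|t|^{-1}e^{\ell(t)-tx-C(A-x)^2}.
\]
On $\HH$ we have $d\PP=e^{L_n(t)-\ell(t)}d\QQ_t$. Integration over the event above completes the proof of (a).

In (c) we may assume that $b_n\to\infty$. Let $L_n'(t_\pm)=\pm b_n$ and $d_n(t)=L_n''(t)-\sigma^2$. By Lemma \ref{l5} and \eqref{key}, uniformly on $[t_-,t_+]$,
\[
d_n(t)\ge-o(1),\qquad|\RR_n(L_n'(t))-1|\le C|d_n(t)|+o(1).
\]
Since $t_\pm\sim\pm b_n/\sigma^2$,
\[
\int_{t_-}^{t_+}d_n(t)\,dt=2b_n-\sigma^2(t_+-t_-)=o(b_n).
\]
Consequently, the integral of $|d_n|$ is also $o(b_n)$. For fixed $\delta>0$, the image of $\{t\in[t_-,t_+]:|d_n(t)|>\delta\}$ under $L_n'$ has measure at most $(1+\sigma^2/\delta)\int|d_n|=o(b_n)$. It contains the set in (c) if $\delta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We may assume that $|x|\to\infty$. Put $\mathcal E_n(u)=L_n(u)-\sigma^2u^2/2$, and let $t$ be as in \eqref{tilt}. The definition of $I_n$ gives
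\begin{equation}\label{leg}
\mathcal E_n(t)\le x^2/2\sigma^2-I_n(x)\le\mathcal E_n(x/\sigma^2).
\end{equation}
Both sides are estimated by Lemma \ref{l6}. By Theorem \ref{t2} with $\varepsilon=1$, $\log\RR_n(x)=o(1)$ if $\mu_n(x)=0$. Otherwise $\Theta_n(x)\ge x^2\mu_n(x)>1$, and
\begin{equation}\label{logR}
|\log\RR_n(x)|\le C+Cx^2\mu_n^2(x)=O(1)+o(\Theta_n(x)).\qedhere
\end{equation}
\end{proof}

It remains to identify the exponents in Theorems \ref{t4} and \ref{t5}. Put
\[
\psi_\ell(u,v)=\log\E\exp\{u(G_\ell-\E G_\ell)+vW(\ell)\}.
\]
Delete the increments of $W$ on one unit interval. This changes $G_\ell$ by at most a copy of $G_1$ independent of the remaining increments, and makes the two sides independent and additive. Hence $\psi_{\ell+\ell'+1}=\psi_\ell+\psi_{\ell'}+O(1)$ for fixed $u,v$, and $\psi(u,v)=\lim\psi_\ell(u,v)/\ell$ exists. It is convex and even in $v$, and $\psi(u,0)=\psi(u)$. Gaussian concentration gives $0\le\psi(u,v)\le C(u^2+v^2)$.

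\begin{lemma}\label{l7}
Let $0\le g_n\to g$ in $L_1$, and let $S,Z$ be constructed from the intensity $ng_n$. Here $n$ need not be an integer, but $h\to0$ and $nh\to\infty$. Then, for fixed $\theta,\vartheta$,
\[
h\log\E\exp\Big\{\frac{\theta(S-\E S)+\vartheta Z}{\sqrt h}\Big\}\to\int\psi\big(\theta\sqrt g,\vartheta\sqrt g\big)\,dz .
\]
\end{lemma}

\begin{proof}
Suppose that $g_n$ is increased by a function of integral $\delta$ supported by $k$ cells. Then $S$ and $Z$ change by at most $\sum_jV_j$, formed from an independent Poisson process. By \eqref{m1}, the left-hand side changes by at most
\begin{equation}\label{pert}
C(\sqrt{\delta kh}+\delta).
\end{equation}

Fix $L$ and delete the two cells containing $\pm L$, at a cost of $o(1)$. The inner and outer parts become independent and additive. By \eqref{conc}, the outer part contributes at most $C\int_{|z|>L}g+o(1)$.

Let $\tilde g\ge0$ be a step function on $[-L,L]$ within $L_1$-distance $\delta$ of $g$. Passing through $\min\{g_n,\tilde g\}$, we replace the inner part of $g_n$ by $\tilde g$ at a cost of $C(\sqrt{\delta L}+\delta)+o(1)$. Now delete every $(\ell+1)$th cell, and the finitely many remaining blocks on which $\tilde g$ is not constant. By \eqref{pert} this costs $O(1/\ell)+o(1)$.

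The surviving blocks are independent and additive. By \eqref{clt} and the uniform integrability supplied by \eqref{conc}, a block on which $\tilde g=b$ contributes $h(\psi_\ell(\theta\sqrt b,\vartheta\sqrt b)+o(1))$. Let $n\to\infty$, then $\ell\to\infty$, then $\delta\to0$, and finally $L\to\infty$. The last two passages are justified by the continuity and quadratic growth of $\psi$.
\end{proof}

In the next lemma we combine Ehrhard's inequality, used for a similar purpose in \cite{pv}, with the sign-change argument of \cite{kn}.

\begin{lemma}\label{l8}
We have $u\psi_*(u)\ge0$ for all $u$, and $\psi(u)\ge\sigma^2u^2-m_Ku$ for $u>0$. Also, $\psi(u)/|u|\uparrow m_K$ as $u\to-\infty$.
\end{lemma}

\begin{proof}
On $[1/2,\ell-1/2]$ the process $\zeta_\ell$ is stationary with covariance $\|K^2\|\rho$. Hence $\E G_\ell/\ell\to m_K$ and $\Var G_\ell/\ell\to\sigma^2$.

Let $F$ be the distribution function of the standardized variable $G_\ell$. Since $G_\ell$ is the norm of a Gaussian vector, $\Phi^{-1}\circ F$ is concave by Ehrhard's inequality \cite{eh}. So $D=\Phi-F$ is negative on an interval and nonnegative outside it. The first two moments of $F$ and $\Phi$ agree, whence $\int D=\int xD=0$. Unless $D=0$, the interval must therefore be nonempty and bounded. Subtracting from $e^{ux}$ its chord over this interval, we see that $\int e^{ux}D(x)\,dx\ge0$. Thus
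\[
\int e^{ux}\,dF(x)-e^{u^2/2}=u\int e^{ux}D(x)\,dx
\]
has the sign of $u$, which gives the first assertion.

The Lipschitz constant $\lambda$ of $G_\ell$, as a function of white noise, satisfies $\lambda^2=\sup_{|g|\le1}\Var\int g\zeta_\ell$. Since $G_\ell\ge\int g\zeta_\ell$, we have $\E e^{uG_\ell}\ge e^{u^2\lambda^2/2}$ for $u>0$. The functional $G_\ell$ is even, so its Hermite expansion has no linear term, and $\Var G_\ell\le\lambda^2/2$. This proves the second assertion.

For $u<0$, the inequality $G_\ell\ge0$ gives $\psi(u)\le m_K|u|$. On the other hand, $G_\ell$ is at most a sum of $\ell$ independent copies of $G_1$. So $\psi(u)\ge(m_K-\delta)|u|+\log\PP\{G_1\le\delta\}$, and this probability is positive for every $\delta>0$. The monotonicity follows from convexity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
We are in case (B). By Lemmas \ref{l2} and \ref{l3}, the functions
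\[
h\,\LL_0(\theta h^{-1/2},\vartheta h^{-1/2})-\theta\sqrt h\,\E S
\]
have, on compact sets, uniformly bounded derivatives of orders two and three, and uniformly positive definite Hessians. They vanish at the origin together with their gradients. Hence the convergence in Lemma \ref{l7} holds locally in $C^2$, and the limit has a positive definite Hessian.

The limit is even in $\vartheta$. So, for $t\sqrt h\to\theta$ and $z=0$, the root in Lemma \ref{l4} satisfies $s\sqrt h\to0$, and $\tau^2\to\Psi''(\theta)$. By Lemmas \ref{l1} and \ref{l4}(ii), $\sqrt h\,L_n'(t)\to\Psi'(\theta)$. This convergence is locally uniform, and integration gives $hL_n(t)\to\Psi(\theta)$.

If $x\sqrt h\to\Psi'(\theta)$, the root of $L_n'(t)=x$ therefore satisfies $t\sqrt h\to\theta$. Both asymptotic formulas now follow from \eqref{tilt} and Lemma \ref{l4}(ii), (iii).

By Lemma \ref{l8} and monotone convergence, $\Psi(\theta)/|\theta|$ tends to $\infty$ as $\theta\to\infty$ and to $a_*$ as $\theta\to-\infty$. This determines the range of $\Psi'$. The same lemma gives $\Psi(\theta)>\sigma^2\theta^2/2$ for large $\theta$, and then $J(a)<\theta a-\sigma^2\theta^2/2\le a^2/2\sigma^2$.
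\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Let $t\sim\pm x/\sigma^2$, and put
\[
z_0=(c_0t^2h)^{1/v}\to0,\qquad k=z_0/h=(c_0t^2h^{1-v})^{1/v}\to\infty .
\]
We have $t^2p_j\le C(k/(1+j))^v$ for $0\le j\le1/h$, and $p_j\le Ch$ for the other cells. Also $|t|^3\sqrt h=Ckz_0^{3v/2-1}=o(k)$. It follows that
\begin{equation}\label{orders}
\Theta_n(t)=O(k),\qquad t^2\omega_n=O(k^v)=o(k).
\end{equation}

Fix a large $L$ and delete the cell with index $j_0=\lceil Lk\rceil$. By \eqref{m1} this changes $M_n(t)$ by $O(1)$. What remains is $M^{(1)}(t)+M^{(2)}(t)$, corresponding to the restrictions of $f$ to the left and to the right of this cell.

The right part has no heavy cells for $r=|t|$. Its quantity $\omega_n$ is still $O(h^{1-v})$, and $|t|^3\Lambda\le CkL^{1-3v/2}+o(k)$. By Lemmas \ref{l1} and \ref{l2},
\[
M^{(2)}(t)=\frac{\sigma^2t^2}2\int_{Lz_0}^\infty f+O(kL^{1-3v/2})+o(k),
\]
where the constant in $O(\cdot)$ does not depend on $L$.

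In the left part substitute $z=z_0u$. The intensity becomes $n'g_n(u)$, where $n'=nc_0z_0^{1-v}$ and $g_n\to u^{-v}\mathbf 1_{(0,L)}(u)$ in $L_1$. The bandwidth becomes $h'=1/k$, and $n'h'\to\infty$. The parameter $t$ becomes $t\sqrt{n'/n}=\pm h'^{-1/2}$. By Lemma \ref{l7},
\[
\frac{M^{(1)}(t)}k\to\int_0^L\psi(\pm u^{-v/2})\,du,\qquad\text{while}\qquad\frac{t^2}k\int_0^{Lz_0}f\to\int_0^Lu^{-v}\,du .
\]
Together with Lemma \ref{l6} and \eqref{orders}, this yields
\[
\frac{\mathcal E_n(t)}k=\int_0^L\psi_*(\pm u^{-v/2})\,du+O(L^{1-3v/2})+o(1).
\]
The left-hand side does not involve $L$. So the integral converges as $L\to\infty$, and $\mathcal E_n(t)/k\to C_\pm$. By Lemma \ref{l8}, the integrand has the asserted sign, strictly so for small $u$. It remains to apply \eqref{leg}, \eqref{logR} and Theorem \ref{t2}.
\end{proof}

We conclude with the four classes of densities treated in \cite{z18}. As in that paper, we now assume that $nh^2\to\infty$, so that $\chi(nh)=o(h^{1/3})$. The lower bounds for $f$ imposed there are not needed. Below $0<\gamma\le1$, and the zones of \cite{z18} are quoted up to logarithmic factors.\medskip

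\noindent{\bf Example 1.} Let $f$ vanish outside $[0,1]$ and be H\"older continuous of order $\gamma$ on $[0,1]$. Then $\sum p_j^{3/2}=O(h^{1/2})$ and $\omega_n=O(h^\gamma+\chi(nh))$. By \eqref{zone}, relation \eqref{normal} holds for
\[
x=o(\min\{h^{-1/6},h^{-\gamma/2}\}),
\]
whatever the zeroes of $f$ are. The zone of \cite{z18} is at most $h^{-\gamma/6}$. Since $f$ is bounded, Theorems \ref{t2}(b) and \ref{t4} give the exact asymptotics of $\Pi_n(x)$ at every level $-a_1h^{-1/2}\le x\le a_2h^{-1/2}$, for any fixed $a_1<a_*$ and $a_2<\infty$.\medskip

\noindent{\bf Example 2.} Let $f$ vanish for $z<1$, be H\"older continuous of order $\gamma$ on $[1,\infty)$, and satisfy $f(z)\le Cz^{-\beta}$ with $\beta>1$. Again $\sum p_j^{3/2}=O(h^{1/2})$. Splitting the integral at $h^{-\gamma/\beta}$, we bound the first term of $\omega_n$ by $Ch^{\gamma(\beta-1)/\beta}$. The second is at most
\[
Ch+C\int_1^\infty z^{-\beta}\chi(nhz^{-\beta})\,dz .
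\]
The integral is $O((nh)^{-(\beta-1)/\beta})$ for $\beta<2$, and $O((nh)^{-1/2}\log^2(nh))$ for $\beta\ge2$. Thus \eqref{normal} holds for
\[
x=o(\min\{h^{-1/6},h^{-\gamma(\beta-1)/(2\beta)}\}),
\]
whereas the zone of \cite{z18} is at most $h^{-\gamma(\beta-1)/(6\beta)}$. The exact asymptotics is available in the same range as in Example 1.\medskip

\noindent{\bf Example 3.} Let $f$ vanish outside $(0,1]$, and let $0<v<1$. Suppose that $f(z)\le Cz^{-v}$ and
\[
|f(z)-f(z')|\le C\big(|z-z'|^\gamma z^{-v}+|z-z'|\,z^{-1-v}\big),\qquad0<z\le z'\le1 .
\]
Then $p_j\le Ch^{1-v}(1+j)^{-v}$ and $\omega_n=O(h^{1-v}+h^\gamma+\chi(nh))$. Hence \eqref{normal} holds for
\[
x=o(\min\{h^{-1/6},h^{-(1-v)/2},h^{-\gamma/2}\}),
\]
except that $h^{-1/6}$ has to be divided by $\log^{1/3}(1/h)$ if $v=2/3$. Furthermore, $\mu_n(x)\le C(x^2h)^{(1-v)/v}$. By Theorem \ref{t2}(b), $\RR_n(x)\to1$ for all
\[
x=o(h^{-(1-v)/(2-v)}).
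\]
If $v>2/3$, $\gamma\ge1-v$ and $z^vf(z)\to c_0>0$, then Theorem \ref{t5} applies. It shows that the zone $o(h^{-(1-v)/2})$ for \eqref{normal} has the exact order.

Consider again the density $\frac14z^{-3/4}$, for which \cite{z18} reaches $h^{-1/240}$. Normal convergence holds for $x=o(h^{-1/8})$. The exact asymptotics holds at every level $o(h^{-1/5})$, and at all but a negligible proportion of the levels $o(h^{-1/2})$. At every level between $h^{-1/8}$ and $h^{-1/2}$, in the sense of Theorem \ref{t5}, the logarithm of the ratio in \eqref{normal} is asymptotic to a nonzero multiple of $|x|^{8/3}h^{1/3}$.\medskip

\noindent{\bf Example 4.} Let $f$ be a finite mixture of affine images of densities from Examples 1--3. The estimates above do not depend on the position of the grid. Each of $\omega_n$, $\sum p_j^{3/2}$ and $\mu_n(x)$ is at most a constant times the sum of the corresponding quantities for the components, with $x$ replaced by $Cx$. So \eqref{normal} holds in the smallest of the zones found for the components. If poles are present, $\RR_n(x)\to1$ for $x=o(h^{-(1-v)/(2-v)})$, where $v$ is the largest of their orders. If there are none, the exact asymptotics holds in the range of Example 1.

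\end{document}
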